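\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Short Proofs and a Corrected Stability Condition for Dual-AoI Scheduling with Random Data Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When sensor data arrive at random, a scheduler has to track the age of information (AoI) at the sensors as well as at the receiver. For Bernoulli arrivals, one-packet buffers and a shared Gilbert--Elliott channel, Zhang, Cao and Cao built a policy from the value functions of a randomized schedule, and stated a threshold theorem and a necessary and sufficient stability condition for it. We show that this condition is not necessary, so the stability theorem cannot be proved as stated. Whenever the value functions exist, we obtain the threshold theorem from one identity and the sufficiency half of the stability theorem from one drift inequality. For uncapped ages, with an exponential cost or the estimation error of a stabilizable process, we then find the exact condition under which the policy exists and is stable, and the exact condition under which some policy is stable. A fixed-priority threshold rule attains the latter with one transmission per slot. The original condition is exact for the system without buffers.
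\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{monitoring} center (MC) that tracks unstable processes suffers an error that grows exponentially with the age of its data. Its average error is finite only if long gaps between updates are rare enough. A gap can occur because no new sample has reached the sensor, because transmissions keep failing, or because other sensors occupy the channel.

Zhang, Cao and Cao \cite{zcc} capture all three effects in a dual-AoI model and propose a structure-informed scheduling policy (SISP). Their Theorem~3 says that SISP has a threshold structure. Their Theorem~4, which builds on it, says that the average estimation error under SISP is finite if and only if
\begin{equation}\label{eq:Z}
\alpha_i\,\rho\big(\Omega(I-\lambda_i\mathcal P_i)\big)<1\quad\text{for every sensor }i.
\end{equation}
Here $\alpha_i=\rho^2(A_i)$ is the growth rate of the error, $\Omega$ is the channel transition matrix, $\lambda_i$ is the arrival rate, and $\mathcal P_i$ holds the success probabilities.

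This equivalence is false, and so we do not prove it as stated. The product $\lambda_i\mathcal P_i$ asks for an arrival and a successful transmission to coincide. With a buffer, the success only has to come \emph{after} the arrival. The time needed to refresh the MC is then a sum of two waiting times, and the slower of the two determines its tail.

Our contributions, for the model of Section~III, are the following.
\begin{enumerate}
\item Whenever the value functions that define SISP exist, we prove the threshold theorem and the sufficiency half of the stability theorem in a few lines each (Theorems~\ref{th:thr} and~\ref{th:sisp}(a)).
\item We replace \eqref{eq:Z} by the exact condition for SISP to exist and be stable (Theorem~\ref{th:sisp}(b)). Condition \eqref{eq:Z} is not necessary for stability, and it does not guarantee that SISP exists.
\item We find the exact condition for some policy to be stable (Theorem~\ref{th:all}). It is implied by \eqref{eq:Z}, so \eqref{eq:Z} always yields a stable threshold policy, even where SISP does not exist.
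\end{enumerate}

Section~II discusses earlier work and Section~III fixes the model. Section~IV states the results, Section~V gives the counterexamples, and Section~VI concludes. The proofs are in the appendices and use no result of \cite{zcc}.

\textit{Notations:} $\rho(\cdot)$ is the spectral radius, $\|\cdot\|$ is the maximum absolute row sum, and $\mathbf 1$ is the all-ones vector. We use the following standard facts \cite{hj}: $\rho(XY)=\rho(YX)$; $\rho(G)^n\le\|G^n\|$; Gelfand's formula $\|G^n\|^{1/n}\to\rho(G)$; and the spectral radius of a nonnegative matrix is nondecreasing in its entries and lies between its smallest and largest row sums.

\section{Related Works}
SISP is one step of policy improvement \cite{howard} applied to a randomized schedule. Zhou and Saad \cite{zs} used this construction earlier for AoI, with a per-device decomposition of the value function that preserves monotonicity. Our drift inequality is the classical policy improvement inequality. It also appears in \cite[App.~C]{zcc}, where it serves to compare costs; we observe that it already settles stability.

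For linear AoI and memoryless channels, Kadota and Modiano \cite{km} showed that under randomized scheduling the arrival and service delays add when there is a one-packet buffer, while the two probabilities multiply when there is none. Our correction is the analogue of this distinction for exponential costs. We also borrow their virtual channel for the bufferless case.

For sensors that always have fresh data and lose packets independently with probabilities $1-p_i$, Wu \emph{et al.}\ \cite{wu} noted that $\max_i\rho^2(A_i)(1-p_i)<1$ is necessary for stability. They gave a more restrictive sufficient condition by grouping the sensors. Chang \emph{et al.}\ \cite{chang} gave stability conditions in their study of an index scheduler. Liu \emph{et al.}\ \cite{liu1,liu2} obtained exact conditions for Markov and semi-Markov channels whose loss probabilities do not depend on the sensor. The stabilizing policy in \cite{liu2} serves each sensor in turn until it succeeds. Theorem~\ref{th:all} keeps this idea of persistent service, and adds a threshold and a priority order to handle sensors of unequal reliability. Table~\ref{tab} compares the settings.

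\begin{table}[t]
\centering
\caption{Stability Results for Several Sensors}\label{tab}
\footnotesize
\begin{tabular}{lcccl}
\toprule
 & Random & Channel & Per-sensor & Condition\\
 & arrivals & memory & losses & \\
\midrule
\cite{wu} & no & no & yes & with a gap\\
\cite{liu1,liu2} & no & yes & no & exact\\
\cite{zcc} & yes & yes & yes & not necessary\\
This work & yes & yes & yes & exact\\
\bottomrule
\end{tabular}
\end{table}

\section{System Model and Problem Formulation}
We use the Markov decision process of \cite[Sec.~IV-A]{zcc}, with sensors $i\in\mathcal N=\{1,\dots,N\}$ and slots $k=1,2,\dots$.

\subsection{Channel and Arrival Model}
The channel state $\vartheta(k)\in\{0,1\}$ is a Markov chain whose transition matrix $\Omega=(\kappa_{\vartheta\vartheta'})$ has positive entries. Let $\F_k$ be the history up to slot $k$. The action $d(k)$ is chosen from $\F_{k-1}$, possibly at random, in
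\[
\mathcal A=\Big\{d\in\{0,1\}^N:\sum\nolimits_i d_i\le M\Big\},\qquad 1\le M\le N.
\]
Given $\F_{k-1}$ and $d(k)$, the state $\vartheta(k)$, the arrival indicators $\gamma_i^L(k)$ and the success indicators $\theta_i(k)$ are independent. The indicators have means $\lambda_i$ and $p_i^{\vartheta(k-1)}$, respectively. We draw $\theta_i(k)$ whether or not sensor $i$ is scheduled, and speak of a \emph{delivery} when $d_i(k)\theta_i(k)=1$. Put $\mathcal P_i=\mathrm{diag}\{p_i^0,p_i^1\}$. Every sensor is assumed able to report, that is, $\lambda_i>0$ and $\mathcal P_i\ne0$.

\subsection{Ages and AoI Functions}
The local age $\Delta_i^L\ge0$ and the receiver age $\Delta_i^R\ge1$ are integers that evolve by
\begin{equation}\label{eq:age}
\begin{aligned}
\Delta_i^L(k)&=\begin{cases}0,&\text{on an arrival},\\ \Delta_i^L(k-1)+1,&\text{otherwise},\end{cases}\\
\Delta_i^R(k)&=\begin{cases}\Delta_i^L(k-1)+1,&\text{on a delivery},\\ \Delta_i^R(k-1)+1,&\text{otherwise}.\end{cases}
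\end{aligned}
\end{equation}
Sensor $i$ costs $f_i(\Delta_i^R)$ per slot. The two AoI functions of \cite{zcc}, with their growth rates, are
\begin{align}
f_i(n)&=\mathrm{Tr}\,h_i^n(\bar P_i),&\alpha_i&=\rho^2(A_i),\label{eq:est}\\
f_i(n)&=e^{rn}-1,\quad r>0,&\alpha_i&=e^r.\label{eq:exp}
\end{align}
In \eqref{eq:est}, $h_i(X)=A_iXA_i^T+\Sigma_i^\omega$, and $\bar P_i$ is the steady-state posterior covariance of the local Kalman filter, so $h_i(\bar P_i)-\bar P_i$ is positive semidefinite. We make the usual assumption that $(A_i,(\Sigma_i^\omega)^{1/2})$ is stabilizable. It is used only for necessity statements, which fail without some such assumption.

Write $g_i(n)=f_i(n+1)-f_i(n)$. Besides $f_i\ge0$, we need only two properties: for some $\eta_i>0$,
\begin{align}
&0\le g_i(n)=O(a^n)&&\text{for every }a>\alpha_i,\label{eq:up}\\
&f_i(n)\ge\eta_i\sum\nolimits_{l=0}^{n-1}\alpha_i^l&&\text{if }\alpha_i\ge1.\label{eq:low}
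\end{align}
Both are clear for \eqref{eq:exp}. For \eqref{eq:est}, we have $g_i(n)=\mathrm{Tr}[A_i^n(h_i(\bar P_i)-\bar P_i)(A_i^T)^n]$, which gives \eqref{eq:up}. For \eqref{eq:low}, let $v$ be a unit left eigenvector of $A_i$ for an eigenvalue of largest modulus. Then $f_i(n)\ge v^Hh_i^n(\bar P_i)v\ge(v^H\Sigma_i^\omega v)\sum_{l<n}\alpha_i^l$, and $v^H\Sigma_i^\omega v>0$ by stabilizability.

\subsection{Problem Formulation}
The state $s$ consists of all ages and the channel state, and $s_i=(\Delta_i^L,\Delta_i^R,\vartheta)$. With $c(s)=\sum_if_i(\Delta_i^R)$, the cost of a policy $\pi$ started from $s(0)=s_0$ is
\[
\mathcal C(s_0,\pi)=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\E[c(s(k))].
\]
We call $\pi$ \emph{stable} if this cost is finite. All results below hold for every $s_0$.

\section{Structure and Stability of the Scheduling Policy}
\subsection{The Structure-Informed Policy}
Fix $p_i^R\in(0,1)$ with $\sum_ip_i^R\le M$. The vector $(p_i^R)$ lies in the convex hull of $\mathcal A$, so there is a policy $\pi_R$ that draws i.i.d.\ actions with $\Pr\{d_i=1\}=p_i^R$. Let $J_{i,n}(s_i)=\sum_{k=0}^{n-1}\E^{\pi_R}_{s_i}[f_i(\Delta_i^R(k))]$. For a reference state $s_i^r$, the value function of sensor $i$ is
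\begin{equation}\label{eq:Q}
Q_i^R(s_i)=\lim_{n\to\infty}\big[J_{i,n}(s_i)-J_{i,n}(s_i^r)\big].
\end{equation}
This is the limit of the relative value iteration in \cite[Alg.~1 and App.~D]{zcc}. SISP is the policy
\begin{equation}\label{eq:sisp}
\begin{aligned}
\tilde\pi^*(s)&=\argmin_{d\in\mathcal A}\Theta(s,d),\\
\Theta(s,d)&=c(s)+\sum\nolimits_i\E[Q_i^R(s_i')\mid s_i,d_i],
\end{aligned}
\end{equation}
where $s_i'$ is the next state and ties are broken by a fixed order on $\mathcal A$. We say that SISP \emph{exists} if all the limits \eqref{eq:Q} exist and are finite. Existence is taken for granted in \cite{zcc}; Theorem~\ref{th:sisp}(b) determines when it holds.

\begin{lemma}\label{le:Q}
If SISP exists, then each $Q_i^R$ is nondecreasing in both ages and bounded below. Moreover,
\begin{equation}\label{eq:poisson}
\phi_i+Q_i^R(s_i)=f_i(\Delta_i^R)+\E^{\pi_R}[Q_i^R(s_i')\mid s_i]
\end{equation}
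for finite constants $\phi_i$ with $\sum_i\phi_i=\mathcal C(s_0,\pi_R)$.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:Q}.\end{proof}

\subsection{Threshold Structure}
\begin{theorem}\label{th:thr}
Suppose that SISP exists, and let $\bar s$ be obtained from $s$ by increasing $\Delta_i^R$. If an action $d$ with $d_i=1$ minimizes $\Theta(s,\cdot)$, then it minimizes $\Theta(\bar s,\cdot)$. If also $\tilde\pi^*(s)=d$, then $\tilde\pi^*(\bar s)=d$. Hence, with the other ages fixed, there are thresholds $\Delta_{0,i}^{R*},\Delta_{1,i}^{R*}\in\{1,2,\dots,\infty\}$ such that
\[
\tilde\pi_i^*(s)=1\iff\Delta_i^R\ge\Delta_{\vartheta,i}^{R*}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{ap:thr}.\end{proof}

This is \cite[Thm.~3]{zcc}. When ties favor sensor $i$, the threshold is the least $\Delta_i^R$ at which some minimizer has $d_i=1$, which is the formula given there. The proof rests on the fact that $\Theta$ is affine in $d$.

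\subsection{Stability Analysis}
For $q\in(0,1]$, define
\begin{equation}\label{eq:sigma}
\sigma_i(q)=\max\big\{1-\lambda_i,\ \rho\big(\Omega(I-q\mathcal P_i)\big)\big\}.
\end{equation}
This is nonincreasing in $q$, and the row sums show that $\sigma_i(q)<1$.

\begin{theorem}\label{th:sisp}
Let the AoI functions be \eqref{eq:est} or \eqref{eq:exp}.
\begin{enumerate}
\item[(a)] If SISP exists, then $\mathcal C(s_0,\tilde\pi^*)\le\mathcal C(s_0,\pi_R)<\infty$.
\item[(b)] SISP exists and is stable if and only if
\begin{equation}\label{eq:S}
\alpha_i\,\sigma_i(p_i^R)<1\quad\text{for all }i\in\mathcal N.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices~\ref{ap:drift} and~\ref{ap:exist}.\end{proof}

\begin{remark}
Part (a) contains the sufficiency half of \cite[Thm.~4 and Cor.~1]{zcc} in every case where their policy is defined. The argument in \cite[App.~E]{zcc} goes through the threshold theorem, a limiting distribution, a Perron eigenvector and a cited lemma on matrix series. Part (a) needs only Lemma~\ref{le:Q}.
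\end{remark}

\begin{remark}
For computation, \cite[Alg.~1]{zcc} caps the ages and stops the iteration early. Both changes preserve monotonicity, so the proof of Theorem~\ref{th:thr} still applies. Stability is a question about the uncapped model, since a capped cost is always bounded. We make no claim about the stability of these approximate policies when they are run on the uncapped model.
\end{remark}

When \eqref{eq:S} fails, another threshold policy may still be stable. Label the sensors so that $\sigma_1(1)\le\dots\le\sigma_N(1)$, and fix an integer $K\ge1$. Call sensor $j$ \emph{overdue} if $\Delta_j^R\ge K$. Let $\pi_K$ be the deterministic stationary policy that schedules only the overdue sensor with the smallest label, and idles if there is none.

\begin{theorem}\label{th:all}
Let the AoI functions be \eqref{eq:est} or \eqref{eq:exp}. For every $M\ge1$, a stable policy exists if and only if
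\begin{equation}\label{eq:A}
\alpha_i\,\sigma_i(1)<1\quad\text{for all }i\in\mathcal N.
\end{equation}
In that case $\pi_K$ is stable for all sufficiently large $K$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:all}.\end{proof}

With $\lambda_i=1$ and $p_i^0=p_i^1$, this shows that the necessary condition of \cite[Assumption~1]{wu} is also sufficient. We can now say what \eqref{eq:Z} does imply.

\begin{corollary}\label{co}
Let the AoI functions be \eqref{eq:est} or \eqref{eq:exp}.
\begin{enumerate}
\item[(a)] Under \eqref{eq:Z}, $\pi_K$ is stable for large $K$. In particular, the optimal cost is finite.
\item[(b)] If $p_i^R=\lambda_i$ for all $i$, then SISP exists and is stable if and only if \eqref{eq:Z} holds.
\item[(c)] Remove the buffers, so that $\Delta_i^R(k)=1$ if $d_i(k)\gamma_i^L(k)\theta_i(k)=1$ and $\Delta_i^R$ grows by one otherwise. Then a stable policy exists if and only if \eqref{eq:Z} holds.
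\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{ap:co}.\end{proof}

\section{Counterexamples}
We start from the two-sensor experiment of \cite[Sec.~V-A]{zcc}, with $N=2$, $M=1$, $\Sigma_i^\omega=I$, $\mathcal P_i=\mathrm{diag}\{0.5,1\}$ and
\[
A_i=\begin{bmatrix}1.1&0.5\\0&0.2\end{bmatrix},\qquad
\Omega=\begin{bmatrix}0.5&0.5\\0.2&0.8\end{bmatrix}.
\]
Thus $\alpha_i=1.21$, and the row sums give
\begin{equation}\label{eq:rows}
1-0.9q\le\rho\big(\Omega(I-q\mathcal P_i)\big)\le1-0.75q.
\end{equation}

\subsection{The Original Condition Is Not Necessary}
Take $\lambda_i=0.18$ and $p_i^R=1/2$. By \eqref{eq:rows},
\begin{align*}
\alpha_i\,\rho\big(\Omega(I-\lambda_i\mathcal P_i)\big)&\ge1.21\times0.838=1.01398>1,\\
\alpha_i\,\sigma_i(1/2)&=1.21\times0.82=0.9922<1.
\end{align*}
So \eqref{eq:Z} fails for both sensors, yet SISP exists and is stable by Theorem~\ref{th:sisp}. This disproves \cite[Thm.~4]{zcc}. Taking $e^r=1.21$ disproves \cite[Cor.~1]{zcc}. Since Bernoulli arrivals are a special case of Markov arrivals, \cite[Cor.~2]{zcc} fails too.

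The step that breaks in \cite[App.~E]{zcc} is the use of $1-\lambda_ip_i^\vartheta$ as the probability that the receiver age of a scheduled sensor keeps growing. Under \eqref{eq:age}, a buffered packet can be sent again without a new arrival.

\subsection{The Original Condition Does Not Ensure Existence}
Replace the entry $1.1$ by $1.5$, so that $\alpha_i=2.25$, and take $\lambda_i=0.9$. Then \eqref{eq:Z} holds, because $2.25\times0.325<1$. However, some sensor has $p_i^R\le1/2$, and for it $\alpha_i\sigma_i(p_i^R)\ge2.25\times0.55>1$. By Theorem~\ref{th:sisp}, SISP exists for no choice of $(p_1^R,p_2^R)$. The policy $\pi_K$ is nevertheless stable for large $K$, by Corollary~\ref{co}(a).

\section{Conclusion}
Whenever SISP exists, it has a threshold structure because its objective is affine in the action, and it is stable because it improves on a stable policy. With one-packet buffers, the arrivals and the channel enter the stability condition through the maximum \eqref{eq:sigma}. For the two AoI functions considered, the condition $\alpha_i\sigma_i(q)<1$ for all $i$ characterizes the existence and stability of SISP when $q=p_i^R$, and the existence of a stable policy when $q=1$.

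\appendices
\section{Proof of Lemma~\ref{le:Q}}\label{ap:Q}
Drop the index $i$. Run two copies of the sensor with the same channel path, arrivals and deliveries. The update \eqref{eq:age} preserves the componentwise order of the ages, so $J_n$ and $Q^R$ are nondecreasing in both ages. In particular, $Q^R\ge\min_\vartheta Q^R(0,1,\vartheta)$.

Splitting off the last term or the first term of $J_{n+1}(s)$ gives
\[
\E_s^{\pi_R}[f(\Delta^R(n))]+J_n(s)=f(\Delta^R)+\E^{\pi_R}[J_n(s')\mid s].
\]
Subtract $J_n(s^r)$ from both sides and let $n\to\infty$. Each state has finitely many successors, so the first term has a finite limit $\phi$ that satisfies \eqref{eq:poisson}. This limit does not depend on $s$, because $\E_s^{\pi_R}[f(\Delta^R(n))]-\E_{s^r}^{\pi_R}[f(\Delta^R(n))]$ is the increment of the convergent sequence in \eqref{eq:Q}. Averaging over $n$ shows that $\phi$ is the average cost of the sensor under $\pi_R$.\hfill$\square$

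\section{Proof of Theorem~\ref{th:thr}}\label{ap:thr}
By \eqref{eq:age} and \eqref{eq:sisp}, $\Theta(s,d)=\Theta(s,0)-\sum_jd_jW_j(s_j)$, where
\[
W_j(s_j)=p_j^\vartheta\,\E\big[Q_j^R(L,\Delta_j^R\!+\!1,\vartheta')-Q_j^R(L,\Delta_j^L\!+\!1,\vartheta')\big]
\]
and $(L,\vartheta')$ are the next local age and channel state. Their law does not involve $\Delta_j^R$. Thus passing from $s$ to $\bar s$ raises $W_i$ by some $\varepsilon\ge0$, by Lemma~\ref{le:Q}, and changes no other $W_j$. If $d_i=1$, then for every $d'\in\mathcal A$,
\[
\Theta(\bar s,d')-\Theta(\bar s,d)=\Theta(s,d')-\Theta(s,d)+(1-d_i')\varepsilon.
\]
So if $d$ is a minimizer at $s$, it remains one at $\bar s$, and no new minimizer appears. If it was the first minimizer in the tie-breaking order, it still is.\hfill$\square$

\section{Proof of Theorem~\ref{th:sisp}(a)}\label{ap:drift}
Let $V(s)=\sum_iQ_i^R(s_i)$ and $\phi=\sum_i\phi_i$. The minimum of $\Theta(s,\cdot)$ is at most its average under $\pi_R$, which is $\phi+V(s)$ by \eqref{eq:poisson}. That is,
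\[
c(s)+\E[V(s')\mid s,\tilde\pi^*(s)]\le\phi+V(s).
\]
Take expectations along the trajectory of $\tilde\pi^*$. They are finite, since each $s(k)$ takes finitely many values. Summing over $k$ gives
\[
\sum_{k=0}^T\E[c(s(k))]\le(T+1)\phi+V(s_0)-\inf V.
\]
Since $V$ is bounded below, $\mathcal C(s_0,\tilde\pi^*)\le\phi=\mathcal C(s_0,\pi_R)<\infty$.\hfill$\square$

\section{Tail Bounds for the Receiver Age}\label{ap:tail}
The remaining appendices concern the corrected conditions. A delivery carries the newest packet that arrived in an earlier slot, and the packet held by the MC at time $k$ dates from slot $k-\Delta_i^R(k)$. Hence, under any policy and for $0\le n<k$,
\begin{equation}\label{eq:win}
\Delta_i^R(k)\le n\iff
\begin{array}{l}\text{in slots }k-n,\dots,k,\text{ sensor }i\text{ has}\\ \text{an arrival and a later delivery.}\end{array}
\end{equation}

Say that sensor $i$ receives \emph{$q$-service} if it is scheduled independently in each slot with probability $q$. Let $T_i^q(t)$ be the number of slots after time $t$ until an arrival and a later delivery have occurred under $q$-service. The variable $T_i^1(t)$ depends only on $\gamma_i^L$ and $\theta_i$, so it is defined under every policy.

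\begin{lemma}\label{le:tail}
Fix a sensor $i$ and $q\in(0,1]$.
\begin{enumerate}
\item[(a)] If $\sigma_i(q)<b<1$, there is a constant $C$ such that $\E[b^{-T_i^q(t)}\mid\F_t]\le C$ for every bounded stopping time $t$.
\item[(b)] If $\alpha_i\sigma_i(q)\ge1$, then $\E[f_i(\Delta_i^R(k))]\to\infty$ under $q$-service. If $q=1$, this holds under every policy.
\item[(c)] Let $0<b<1$, $\alpha_ib<1$ and $C\ge1$. If $\Pr\{\Delta_i^R(k)>n\}\le Cb^n$ for all $0\le n<k$, then $\sum_{k=0}^n\Pr\{\Delta_i^R(k)>n\}=O(b^n)$ and $\sup_k\E[f_i(\Delta_i^R(k))]<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the index $i$ and put $G=(I-q\mathcal P)\Omega$, so that $\sigma(q)=\max\{1-\lambda,\rho(G)\}$. Given $\F_t$, the next $n$ slots contain no arrival with probability $(1-\lambda)^n$. Under $q$-service they contain no delivery with probability $(G^n\mathbf 1)_{\vartheta(t)}\le\|G^n\|$.

(a) The time $T^q(t)$ is a wait for an arrival followed by a wait for a delivery. Conditioning at the end of the first wait bounds the expectation by
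\[
\Big(\sum_{n\ge0}b^{-n-1}(1-\lambda)^n\Big)\Big(\sum_{n\ge0}b^{-n-1}\|G^n\|\Big),
\]
which is finite by Gelfand's formula.

(b) Let $n<k$, and let $\kappa>0$ be the least entry of $\Omega$. By \eqref{eq:win}, $\Delta^R(k)>n$ if slots $k-n,\dots,k-1$ contain no arrival, or if slots $k-n+1,\dots,k$ contain no delivery. Each value of $\vartheta(k-n)$ has probability at least $\kappa$, so the second event has probability at least $\kappa\|G^n\|\ge\kappa\rho(G)^n$. Thus $\Pr\{\Delta^R(k)>n\}\ge\kappa\,\sigma(q)^n$. For $q=1$ this holds under every policy, since no policy delivers while $\theta=0$. The hypothesis forces $\alpha>1$, so \eqref{eq:low} gives
\[
\E[f(\Delta^R(k))]\ge\eta\sum_{n<k}\alpha^n\Pr\{\Delta^R(k)>n\}\ge\eta\kappa k.
\]

(c) Let $D$ be the larger initial age, so that $\Delta^R(k)\le k+D$. Only the indices with $n-D<k\le n$ contribute to the sum. Each contributes at most $\Pr\{\Delta^R(k)>k-1\}\le Cb^{k-1}\le Cb^{n-D}$, which proves the first claim. Hence $\Pr\{\Delta^R(k)>n\}=O(b^n)$ uniformly over all $k$. Now
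\begin{equation}\label{eq:layer}
\E[f(\Delta^R(k))]=f(0)+\sum_{n\ge0}g(n)\Pr\{\Delta^R(k)>n\},
\end{equation}
and $\sum_ng(n)b^n<\infty$ by \eqref{eq:up}.
\end{proof}

\section{Proof of Theorem~\ref{th:sisp}(b)}\label{ap:exist}
Under $\pi_R$, sensor $i$ receives $p_i^R$-service. If SISP exists, then $\pi_R$ is stable by Lemma~\ref{le:Q}, and Lemma~\ref{le:tail}(b) gives \eqref{eq:S}.

Conversely, assume \eqref{eq:S}. By part (a), it suffices to show that \eqref{eq:Q} converges. Drop the index $i$, put $q=p^R$, and choose $b\in(\sigma(q),1)$ with $\alpha b<1$. Define the vector $w_n$ by
\[
w_n(\vartheta)=\Pr\{T^q(0)>n+1\mid\vartheta(0)=\vartheta\}.
\]
Lemma~\ref{le:tail}(a) and Markov's inequality give $w_n(\vartheta)\le Cb^n$. For $k>n$, \eqref{eq:win} says that $\Delta^R(k)>n$ exactly when $T^q(k-n-1)>n+1$. So, from a state $s$ with channel state $\vartheta$,
\[
\Pr\nolimits_s\{\Delta^R(k)>n\}=(\Omega^{k-n-1}w_n)_\vartheta\le Cb^n.
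\]
Applying $\Omega$ to a vector multiplies the difference of its two entries by $\delta=\kappa_{00}-\kappa_{10}$, and $|\delta|<1$. Therefore
\[
e_{k,n}=\big|\Pr\nolimits_s\{\Delta^R(k)>n\}-\Pr\nolimits_{s^r}\{\Delta^R(k)>n\}\big|
\]
is at most $Cb^n|\delta|^{k-n-1}$ for $k>n$. Lemma~\ref{le:tail}(c) covers the terms with $k\le n$, so $\sum_{k\ge0}e_{k,n}=O(b^n)$. By \eqref{eq:layer} and \eqref{eq:up},
\begin{multline*}
\sum_k\big|\E_s[f(\Delta^R(k))]-\E_{s^r}[f(\Delta^R(k))]\big|\\
\le\sum_ng(n)\sum_ke_{k,n}<\infty.
\end{multline*}
Hence \eqref{eq:Q} converges.\hfill$\square$

\section{Proof of Theorem~\ref{th:all}}\label{ap:all}
Necessity is Lemma~\ref{le:tail}(b) with $q=1$. For sufficiency, assume \eqref{eq:A} and use $\pi_K$. Fix $i$, and choose $\sigma_i(1)<\beta<b<1$ with $\alpha_ib<1$. By the labeling and Lemma~\ref{le:tail}(a), there is a constant $C\ge1$, independent of $K$, such that
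\begin{equation}\label{eq:mgf}
\E[\beta^{-T_j^1(\tau)}\mid\F_\tau]\le C
\end{equation}
for all $j\le i$ and all bounded stopping times $\tau$. Let $j(k)$ be the smallest label that is overdue at time $k$, or $\infty$ if there is none. This is the sensor scheduled in slot $k+1$. Fix $t\ge0$, and let $E_t$ be the event that sensor $i$ is overdue at every time in the block $B=\{t,\dots,t+K\}$.

\emph{The scheduled sensor changes at most $4N$ times in $B$.} A packet that arrives after time $t$ has age less than $K$ throughout $B$. So a sensor can be overdue in $B$ only while the MC holds one of two of its packets: the one held at time $t$, or the one buffered at time $t$. Each of these is held over an interval of time, during which its age increases. The overdue times of each sensor therefore form at most two intervals, and $j(k)$ changes at most $4N$ times in $B$.

\emph{The event $E_t$ is unlikely.} Put $t_0=t$. If $t_l<t+K$ and $j(t_l)\le i$, let $t_{l+1}$ be the first $k>t_l$ with $j(k)\ne j(t_l)$ or $k=t+K$. Otherwise let $t_{l+1}=t_l$. In the first case,
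\[
t_{l+1}-t_l\le T^1_{j(t_l)}(t_l).
\]
Indeed, sensor $j(t_l)$ is scheduled in all of the slots $t_l+1,\dots,t_{l+1}$, and an arrival followed by a delivery in these slots ends its overdue status. In both cases, \eqref{eq:mgf} gives $\E[\beta^{-(t_{l+1}-t_l)}\mid\F_{t_l}]\le C$. On $E_t$ we have $j(k)\le i$ throughout $B$, so $t_{4N+1}=t+K$. Markov's inequality and successive conditioning yield
\[
\Pr\{E_t\mid\F_t\}\le\beta^K\,\E[\beta^{-(t_{4N+1}-t)}\mid\F_t]\le C^{4N+1}\beta^K.
\]
For all sufficiently large $K$, this is at most $b^K$, uniformly in $t$.

\emph{The receiver age has a geometric tail.} Suppose that $\Delta_i^R(k)>n$ with $n<k$. By \eqref{eq:win}, sensor $i$ is overdue at all times from $k-n+K$ to $k$. Hence $E_{k-n+lK}$ occurs for $1\le l\le\lfloor n/K\rfloor-1$. Since $E_t\in\F_{t+K}$, successive conditioning gives
\[
\Pr\{\Delta_i^R(k)>n\}\le b^{\,n-2K},
\]
a bound that is trivial for $n<2K$. By Lemma~\ref{le:tail}(c), the expected cost of sensor $i$ is bounded in $k$. Taking $K$ large enough for all $N$ sensors completes the proof.\hfill$\square$

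\section{Proof of Corollary~\ref{co}}\label{ap:co}
Entrywise, $\Omega(I-\lambda_i\mathcal P_i)\ge(1-\lambda_i)\Omega$. Hence $\sigma_i(\lambda_i)=\rho(\Omega(I-\lambda_i\mathcal P_i))$, and \eqref{eq:Z} says that $\alpha_i\sigma_i(\lambda_i)<1$ for all $i$. Since $\sigma_i(1)\le\sigma_i(\lambda_i)$, part (a) follows from Theorem~\ref{th:all}. Part (b) is Theorem~\ref{th:sisp}(b).

For part (c), regard $\gamma_i^L(k)\theta_i(k)$ as the success indicator of a virtual channel, as in \cite{km}. The bufferless system is then the model of Section~III with arrival rate $1$, local age $0$ and success matrix $\lambda_i\mathcal P_i$. For that model, \eqref{eq:A} is exactly \eqref{eq:Z}.\hfill$\square$

\end{document}
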